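# OPTIMAL REWEIGHTING PROCEDURES FOR CONVEX MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f_1,\dots,f_m$ be non-negative convex functions on a convex set $D$, and fix $1<p<\infty$. Suppose that the only access to these data is the exact minimization of $\sum c_if_i(x)^p$ on $D$, with positive weights $c_i$ of our choice. For every fixed $q\in[1,\infty]$, $q\ne p$, we determine, up to powers of $\log(m/\varepsilon)$, the worst-case number of such minimizations needed to minimize the $\ell_q$ norm of $(f_1,\dots,f_m)$ with relative error $\varepsilon\le1/4$.

For the sum $\sum f_i$ this number is $(m^{p-1}/\varepsilon)^{1/(2p-1)}$ if $\varepsilon\ge m^{-1/2}$, and $\min\{m,(m/\varepsilon)^{1/3}\}$ otherwise. For $\max f_i$ the same formulas hold with $p$ replaced by its conjugate exponent. For $1<q<\infty$ the number is $m^{\theta/(1+\theta)}$, where $\theta=|1/p-1/q|$. The upper bounds are attained by deterministic procedures, and the lower bounds hold for randomized ones. Work done between the minimizations is not counted.

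AMS Subject Classifications: 90C25, 90C60, 65K05

Key Words: Transformation of the objective function, iterative reweighting, optimal rate of convergence, oracle complexity

## SIGNIFICANCE AND EXPLANATION

Weiszfeld's algorithm, Lawson's algorithm and iteratively reweighted least squares all solve a difficult problem by solving an easier one repeatedly with different weights. We find, up to logarithmic factors, how many repetitions the best rule for changing the weights requires in the worst case. The answer covers arbitrary non-negative convex terms and convex constraints. It involves neither the number of variables nor any smoothness or conditioning constant.

---

**1.** A sum of functions may become easier to minimize after each term is transformed. Distances, for instance, become quadratic when squared. Eydeland [8] made this into a general method, in which one minimizes a sequence of weighted sums of the transformed terms, and proved global convergence theorems for it. We ask how many weighted problems are needed when the weights are chosen in the best possible way, and we answer this question for power transformations.

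Let $D\subset R^n$ be a non-empty convex set, let $f_1,\dots,f_m:D\to[0,\infty)$ be convex, and put $f=(f_1,\dots,f_m)$. The problem is to find $x\in D$ such that

$$\|f(x)\|_q\le(1+\varepsilon)\Phi^*,\qquad \Phi^*=\inf_{x\in D}\|f(x)\|_q. \tag{1}$$

A *call* with weights $c_1,\dots,c_m>0$ returns

$$x\in\operatorname{Arg}\min_{x\in D}\sum_{i=1}^m c_if_i(x)^p\quad\text{and}\quad\beta=f(x). \tag{2}$$

We assume that these minima are attained. A *procedure* knows $m,n,p,q,\varepsilon$, learns about $D$ and $f$ only through calls, and may process the answers in any way. For $q<\infty$, problem (1) asks us to minimize $\sum f_i^q$ by means of the transformation $t\mapsto t^{p/q}$. This transformation is convex if $q<p$ and concave if $q>p$. Both kinds occur in [8].

Let $p'$ and $q'$ be the conjugate exponents, and let $\theta=|1/p-1/q|$. Define

$$N_{p,q}=m^{\theta/(1+\theta)}\quad(1<q<\infty),\qquad N_{p,\infty}=N_{p',1},$$

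$$N_{p,1}=\begin{cases}(m^{p-1}/\varepsilon)^{1/(2p-1)},&\varepsilon\ge m^{-1/2},\\ (m/\varepsilon)^{1/3},&m^{-2}\le\varepsilon\le m^{-1/2},\\ m,&\varepsilon\le m^{-2}.\end{cases}$$

**Theorem 1.** *Let $1<p<\infty$, $1\le q\le\infty$ and $q\neq p$. There is a constant $C=C(p,q)$ such that the following hold for all $m\ge2$ and $0<\varepsilon\le1/4$.*

*A) A deterministic procedure solves every problem (1) with at most $CN_{p,q}\log^C(m/\varepsilon)$ calls. If $1<q<\infty$, then $CN_{p,q}\log(m/\varepsilon)$ calls suffice.*

*B) If a randomized procedure makes at most $T$ calls and solves every problem (1) with probability at least $2/3$, then $T\ge N_{p,q}/(C\log m)$. This remains true if we admit only problems in which $f_i(x)=x_i$ and $D$ is a polyhedron in $R^m_+$.*

The closest earlier results concern problems with affine residuals. For $p=2$ and $q\in\{1,\infty\}$, bounds of the form $m^{1/3}\varepsilon^{-O(1)}$, up to logarithms, originate in [6] and [5]. Ene and Vladu [7] obtained $m^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2}$, up to logarithms, by changing only the weights. For $q=\infty$, more general least squares problems allow one to drop the second term [4] and to replace $m$ by the rank [11], [15]. The factor $\varepsilon^{-2/3}$ is common to these results. The exponent $\theta/(1+\theta)$ appears in upper bounds for regression in [2] ($p=2$) and [1] ($2\le p<q$), where the auxiliary problems are more general than (2). Lower bounds for linear weighted problems ($p=1$) are given in [12].

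Theorem 1 needs no affine structure and treats every $p>1$. For $p=2$ it replaces $\varepsilon^{-2/3}$ by $\varepsilon^{-1/3}$, and in every case it supplies a matching lower bound.

Several tools are borrowed. The set of values $\Omega$ and the floors $\delta_i$ used below appear in [8]. Our basic step has the form of Lan's accelerated level method [13]. The estimate for the motion of Steiner points is due to [3], and such estimates were combined with acceleration for gradient oracles in [16] and [14]. The duality is that of blocking sets [9].

Section 2 contains the duality and the basic step. Part A is proved in Sections 3–5 and part B in Section 6. Section 7 gives examples. Throughout, $C$ denotes constants depending only on $p$ and $q$, and $K$ denotes a sufficiently large constant of the same kind. Inequalities, products and powers of vectors are taken coordinatewise.

**2.** The set $\Omega=\{z\in R^m\mid z\ge f(x)\text{ for some }x\in D\}$ is convex. The answer $\beta$ in (2) minimizes $\sum c_iz_i^p$ on $\Omega$. Therefore

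$$\langle c\beta^{p-1},z-\beta\rangle\ge0\quad\text{for all }z\in\Omega. \tag{3}$$

At any moment, let $\Omega_-$ be the convex hull of the answers $\beta$ received so far, plus $R^m_+$. Let $\Omega_+$ be the set of $z\ge0$ which satisfy all inequalities (3) obtained so far. Both polyhedra are known to the procedure, and $\Omega_-\subset\Omega\subset\Omega_+$. For each $u\in\Omega_-$, a known convex combination $x$ of the returned points satisfies $f(x)\le u$. Hence (1) is solved as soon as

$$\min_{\Omega_-}\|z\|_q\le(1+\varepsilon)\min_{\Omega_+}\|z\|_q. \tag{4}$$

Our procedures begin with a call with equal weights. If its answer $\beta^1$ is zero, the problem is solved. Otherwise (3) and Hölder's inequality give $\|z\|_p\ge\|\beta^1\|_p$ on $\Omega_+$, so $\Phi^*>0$. When $q<p$ we rescale $f$ so that

$$\|\beta^1\|_q=1,\qquad\text{and then}\qquad 1/m\le\min_{\Omega_+}\|z\|_q\le1. \tag{5}$$

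For $X\subset R^m_+$ put $X^\circ=\{y\ge0\mid\langle y,z\rangle\ge1\text{ for all }z\in X\}$. The *dual problem* has domain $\Omega^\circ$, functions $y\mapsto y_i$, and exponents $p',q'$.

**Lemma 2.** *Let $\Phi^*>0$. The dual problem has optimal value $1/\Phi^*$. Each call for it can be answered from one call for the original problem. If these calls establish (4) for the dual problem, they establish (4) for the original one.*

*Proof.* For a non-empty convex $X\subset R^m_+$ bounded away from zero,

$$\inf_X\|z\|_q\cdot\inf_{X^\circ}\|y\|_{q'}=1. \tag{6}$$

Indeed, Hölder's inequality gives "$\ge$". Separating $X+R^m_+$ from the open $\ell_q$ ball of radius $\inf_X\|z\|_q$ about the origin gives "$\le$". The first assertion follows.

Given dual weights $d$, make the call with $c=d^{1-p}$ and put $y=c\beta^{p-1}/\sum c_i\beta_i^p$. By (3), $y\in\Omega^\circ$. Also $\langle\beta,y\rangle=1$, and $dy^{p'-1}$ is a positive multiple of $\beta$. Hence $y$ minimizes $\sum d_iy_i^{p'}$ on $\{\beta\}^\circ\supset\Omega^\circ$. Thus $y$ is the dual answer, and its inequality (3) reads $\langle\beta,\cdot\rangle\ge1$.

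It follows that the outer polyhedron of the dual problem is $(\Omega_-)^\circ$, and that its inner polyhedron $X$ satisfies $X^\circ=\Omega_+$. Now (6) gives the last assertion. The lemma is proved.

Since $q>p$ is equivalent to $q'<p'$, it suffices for part A to establish (4) when $q<p$.

Let $\delta\in R^m$ be positive. We call $F(z)=\sum F_i(z_i)$ *admissible with floor* $\delta$ if each $F_i\in C^1[0,\infty)$ is convex and $F_i'(t)=t^{p-1}c_i(t)$, where $c_i$ is positive, non-increasing, and constant on $[0,\delta_i]$. For such an $F$ and $0<\alpha\le1$, consider the following procedure:

$$\begin{aligned}&u^0\in\Omega_-,\quad z^0\in\Omega_+;\quad\text{for }k=0,1,\dots\\&w=(1-\alpha)u^k+\alpha z^k;\\&\text{call with the weights }c_i(w_i),\text{ obtain }\beta,\text{ and update }\Omega_\pm;\\&u^{k+1}\text{ is whichever of }u^k,\beta\text{ has the smaller value of }F;\\&\text{choose }z^{k+1}\in\Omega_+.\end{aligned} \tag{7}$$

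The rule for choosing $z^k$ will vary. We write

$$h=z^{k+1}-z^k,\qquad \hat w_i=\max\{w_i,\delta_i\}\ge\max\{\alpha z_i^k,\delta_i\},\qquad \varphi(t)=\begin{cases}t,&0\le t\le1,\\t^{p-1},&t\ge1.\end{cases}$$

**Lemma 3.** *In the procedure (7),*

$$F(u^{k+1})\le(1-\alpha)F(u^k)+\alpha F(z^{k+1})+\alpha E_k,\qquad E_k=C\sum_iF_i'(\hat w_i)\,|h_i|\,\varphi\Big(\frac{\alpha|h_i|}{\hat w_i}\Big). \tag{8}$$

*If $F(z^k)\le\ell$ for all $k$, and $E_k\le E$ in at least $3/\alpha$ steps, then the last point $u$ satisfies*

$$F(u)\le\ell+E+\tfrac1{20}(F(u^0)-\ell)_+. \tag{9}$$

*Proof.* The point $v=(1-\alpha)u^k+\alpha z^{k+1}=w+\alpha h$ lies in the updated $\Omega_+$, so it satisfies the new inequality (3). Together with the convexity of $F$, this gives

$$F(\beta)-F(v)\le\langle\nabla F(\beta),\beta-v\rangle\le\sum_i\beta_i^{p-1}\big(c_i(w_i)-c_i(\beta_i)\big)(v_i-\beta_i).$$

Since $c_i$ is non-increasing, a term of this sum can be positive only if $\beta_i$ lies between $w_i$ and $v_i$. Consider such a term, omit the index, and put $\hat\beta=\max\{\beta,\delta\}$. Both $|v-\beta|$ and $|\hat\beta-\hat w|$ are at most $\alpha|h|$.

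By the monotonicity of $F'$ and $c$, the number $F'(\hat\beta)=\hat\beta^{p-1}c(\hat\beta)$ lies between $\hat w^{p-1}c(\hat w)$ and $\hat\beta^{p-1}c(\hat w)$. Consequently

$$\beta^{p-1}|c(w)-c(\beta)|\le\hat\beta^{p-1}|c(\hat w)-c(\hat\beta)|\le F'(\hat w)\,\big|(\hat\beta/\hat w)^{p-1}-1\big|.$$

Now $|(1+s)^{p-1}-1|\le C\varphi(|s|)$ for $s\ge-1$. Bounding $F(v)$ by convexity, we obtain (8).

The quantity $(F(u^k)-\ell-E)_+$ never increases. By (8) it is multiplied by at most $1-\alpha$ whenever $E_k\le E$. Since $e^{-3}<1/20$, (9) follows. The lemma is proved.

**3.** When $q>1$, the curvature of the objective function limits the motion of its minimizer on $\Omega_+$. We can therefore take this minimizer for $z^k$.

**Theorem 4.** *If $1<q<p$, then (4) can be established with $Cm^{\theta/(1+\theta)}\log(m/\varepsilon)$ calls.*

*Proof.* Put $H(z)=\sum z_i^q$. Suppose that we know $u^0\in\Omega_-$ and $\Delta>0$ with $H(u^0)-\min_{\Omega_+}H\le\Delta$. We show how to halve $\Delta$ with $Cm^{\theta/(1+\theta)}$ calls. This is enough: by (5) we may start with $\Delta=1$ and stop when $\Delta\le\varepsilon m^{-q}$.

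Take a common floor $\delta=(\Delta/4m)^{1/q}$. Define $F_i$ by

$$F_i'(t)=qt^{p-1}\max\{t,\delta\}^{q-p},\qquad F_i(t)=t^q\ \text{ for }t\ge\delta.$$

Then $F$ is admissible and $H\le F\le H+\Delta/4$. Run (7) with $\alpha=K^{-1}m^{-\theta/(1+\theta)}$, letting $z^k$ minimize $H$ on the current $\Omega_+$.

For $s,t\ge0$ we have the elementary inequality

$$(t-s)^2(s+|t-s|)^{q-2}\le C\big[t^q-s^q-qs^{q-1}(t-s)\big],$$

where the left side is zero if $t=s$. By the optimality of $z^k$, every $z$ in the current $\Omega_+$ therefore satisfies

$$\sum_i(z_i-z_i^k)^2\big(z_i^k+|z_i-z_i^k|\big)^{q-2}\le C\big(H(z)-H(z^k)\big). \tag{10}$$

Apply this to $z=z^{k+1}$. The total increase of $H(z^k)$ is at most $\Delta$, so all but $C/\alpha$ steps satisfy

$$\sum_ih_i^2(z_i^k+|h_i|)^{q-2}\le\alpha\Delta. \tag{11}$$

We estimate $E_k$ for such a step, dividing the coordinates into two groups.

A) Suppose that $\alpha|h_i|>\hat w_i$. Then $|h_i|>z_i^k$, so (11) bounds the sum of $|h_i|^q$ over this group by $C\alpha\Delta$. The group contributes to $E_k$ at most

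$$C\delta^{q-p}\alpha^{p-1}\sum|h_i|^p\le C\delta^{q-p}\alpha^{p-1}(\alpha\Delta)^{p/q}\le C\Delta\,(m^\theta\alpha^{1+\theta})^p.$$

B) The remaining coordinates contribute $C\alpha\sum\hat w_i^{q-2}h_i^2$. If $q\le2$, we use $\hat w_i\ge\alpha(z_i^k+|h_i|)/2$ and (11) to bound this by $C\alpha^q\Delta\le C\alpha\Delta$.

If $q>2$, we use $\hat w_i\le z_i^k+|u_i^k-z_i^k|+\delta$. Since $H(u^k)\le F(u^0)\le H(u^0)+\Delta/4$, inequality (10) gives $\|u^k-z^k\|_q^q\le C\Delta$. Moreover $m\delta^q\le\Delta$, and $\|h\|_q^q\le\Delta$ by (11). Hölder's inequality and (11) now give $\sum\hat w_i^{q-2}h_i^2\le C\Delta$. The contribution is again at most $C\alpha\Delta$.

For large $K$ we thus have $E_k\le\Delta/8$ whenever (11) holds. Within $C/\alpha$ steps there are at least $3/\alpha$ such steps. Apply (9) with $\ell=\min_{\Omega_+}H+\Delta/4$, computed for the final $\Omega_+$. Since $F(u^0)-\ell\le\Delta$,

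$$H(u)\le F(u)\le\min_{\Omega_+}H+\Delta/4+\Delta/8+\Delta/20\le\min_{\Omega_+}H+\Delta/2.$$

The theorem is proved.

**4.** For $q=1$ the objective function has no curvature, and we choose $z^k$ as a center of a level set. The cost then depends on the size of this set relative to the floor. Put

$$R(M,\gamma)=\min\Big\{\gamma^{-1}+(M^{p-1}/\gamma)^{1/(2p-1)},\ \ M^{1/2}+(M/\gamma)^{1/3}\Big\}.$$

**Lemma 5.** *Let $F$ be admissible with floor $\delta$, with all $F_i'\le1$. Suppose that we know $b\in\Omega_-$, $B>0$ and $M\ge2$ such that*

$$\|z\|_1\le B,\qquad\sum_iz_i/\delta_i\le M\qquad\text{whenever }z\in\Omega_+,\ F(z)\le F(b).$$

*For $0<\gamma\le1$, at most $CR(M,\gamma)\log^2(mM/\gamma)$ further calls produce $u\in\Omega_-$ with*

$$F(u)\le\min_{\Omega_+}F+\gamma B,$$

*where $\Omega_\pm$ are the updated sets.*

*Proof.* Start with $u=b$. The gap $\Gamma=F(u)-\min_{\Omega_+}F$ is initially at most $F(b)-F(0)\le B$. It suffices to reduce a gap $\Gamma>\gamma B$ to $3\Gamma/4$ with $CR(M,\gamma)\log(mM/\gamma)$ calls.

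Put $u^0=u$ and $\ell=F(u)-\Gamma/2$. Run (7), choosing $z^k$ in the current level set

$$L_k=\{z\in\Omega_+\mid F(z)\le\ell\}.$$

These sets are compact, convex and nested. If one of them is empty, the gap has fallen to at most $\Gamma/2$ and we stop. Call a step *good* if $E_k\le\gamma B/8$. After $3/\alpha$ good steps, (9) gives $F(u)\le\ell+\Gamma/4$, and the gap is at most $3\Gamma/4$. It remains to choose $\alpha$ and $z^k$ so that few steps fail to be good.

Put $\rho_i=\min\{\delta_i,B/M\}$ and use the coordinates $\zeta_i=z_i/(2M\rho_i)$. In these coordinates every $L_k$ lies in $\{\zeta\ge0,\ \|\zeta\|_1\le1\}$. With $d=\zeta^{k+1}-\zeta^k$, formula (8) gives

$$E_k\le CB\sum_i|d_i|\,\varphi(|d_i|/t_i),\qquad t_i=\max\Big\{\zeta_i^k,\frac1{2M\alpha}\Big\}. \tag{12}$$

We give one rule for each term of the minimum defining $R$.

A) Let $\zeta^k$ minimize $\sum(\zeta_i+\sigma)\log(\zeta_i+\sigma)$ on $L_k$, where $\sigma=1/(2M)$. This function varies by at most $C\log M$ on the simplex. By the optimality of $\zeta^k$ and Taylor's formula, its increase in step $k$ is at least half of

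$$W_k=\sum_i\frac{d_i^2}{\zeta_i^k+\sigma+|d_i|}.$$

Hence $W_k\le\alpha$ in all but $C\alpha^{-1}\log M$ steps.

Consider a step with $W_k\le\alpha$, and note that $\zeta_i^k+\sigma\le2t_i$. The coordinates with $|d_i|\le t_i$ contribute at most $3\alpha$ to the sum in (12). Over the other coordinates $\sum|d_i|\le3\alpha$, and therefore $|d_i|/t_i\le6M\alpha^2$. Thus

$$E_k\le CB(\alpha+M^{p-1}\alpha^{2p-1}).$$

The step is good if $\alpha^{-1}=K[\gamma^{-1}+(M^{p-1}/\gamma)^{1/(2p-1)}]$.

B) Let $s_k(\xi)=\max_{\zeta\in L_k}\langle\xi,\zeta\rangle$, and let $\xi$ be a standard Gaussian vector. Take the Steiner point

$$\zeta^k=\mathbb E[\xi\,s_k(\xi)]=\mathbb E[\nabla s_k(\xi)]\in L_k.$$

The equality is Gaussian integration by parts. We have $0\le s_k-s_{k+1}\le2\|\xi\|_\infty$, and the numbers $\omega_k=\mathbb E[s_k-s_{k+1}]$ have sum at most $2\mathbb E\|\xi\|_\infty\le C\sqrt{\log m}$.

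For a unit vector $v$, split the expectation according to whether $|\langle v,\xi\rangle|\le\tau$. The Cauchy–Schwarz inequality gives

$$|\langle v,d\rangle|\le\tau\omega_k+C\sqrt m\,e^{-\tau^2/8}.$$

Taking $\tau=C\sqrt{\log(m/\alpha)}$, we get $\|d\|_2\le\tau\omega_k+\alpha/2$. Hence $\|d\|_2\le\alpha$ in all but $C\alpha^{-1}\log(m/\alpha)$ steps.

Let $\alpha^{-1}=K[M^{1/2}+(M/\gamma)^{1/3}]$. If $\|d\|_2\le\alpha$, then $|d_i|/t_i\le2M\alpha^2\le1$ for all $i$. So (12) gives $E_k\le CBM\alpha^3$, and the step is good.

Using the rule with the larger $\alpha$ proves the lemma.

**5.** It remains to choose the floor. A uniform floor which changes the objective by $\varepsilon\Phi^*$ gives $M$ of order $m/\varepsilon$, which is too large. We shall maintain a nearly optimal point $b$ which is large wherever other nearly optimal points can be large. A small multiple of $b$ will serve as the floor, and $M$ will be $m$ up to logarithms.

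**Theorem 6.** *If $q=1$, then (4) can be established with $CN_{p,1}\log^C(m/\varepsilon)$ calls.*

*Proof.* Let $L$ denote the current value of $\min_{\Omega_+}\|z\|_1$. It never decreases, and $1/m\le L\le1$ by (5).

A) Suppose that $\varepsilon\ge m^{-2}$. Then $R(m,\varepsilon)\le2N_{p,1}$. Put

$$\Lambda=\log(m/\varepsilon),\qquad J=1+\lfloor\log_2m\rfloor,\qquad M=6K\Lambda J^2m.$$

We maintain $\Delta>0$ and a positive vector $b\in\Omega_-$ such that

$$\|b\|_1\le L+\Delta, \tag{13}$$

$$\sum_iz_i/b_i\le M\quad\text{for all }z\in\Omega_+\text{ with }\|z\|_1\le\|b\|_1+\Delta. \tag{14}$$

Initially these hold for $b_i=\beta_i^1+1/m$ and $\Delta=2$. Each phase halves $\Delta$. We stop when $\Delta\le\varepsilon L$, which implies (4). There are at most $C\Lambda$ phases. In each of them

$$\varepsilon/m<\Delta\le2,\qquad B:=\|b\|_1+\Delta\le\min\{5,3\Delta/\varepsilon\}.$$

Put $\lambda=\Delta/(K\Lambda)$. For large $K$,

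$$p'\lambda\le\Delta/4,\qquad\lambda\log(1+5p/\lambda)\le\Delta/16. \tag{15}$$

A phase consists of rounds. Each round has a non-empty index set $S$, beginning with $S=\{1,\dots,m\}$. Put

$$\mu=\lambda/|S|,\qquad\sigma=p'\mu,\qquad G(z)=\sum_iG_i(z_i)=\|z\|_1-\mu\sum_{i\in S}\log(1+z_i/\sigma).$$

We have $1/p\le G_i'\le1$ and $tG_i''(t)/G_i'(t)\le\mu/(\sigma-\mu)=p-1$. Thus $G_i'(t)/t^{p-1}$ is non-increasing. If $G(z)\le5$, then $\|z\|_1\le5p$, and the concavity of the logarithm together with (15) gives

$$G(z)\le\|z\|_1\le G(z)+\Delta/16. \tag{16}$$

Let $\eta=\lambda/(80\Delta)$ and $\delta=\eta b$. Put $F_i=G_i$ on $[\delta_i,\infty)$, and extend $F_i$ continuously to $[0,\delta_i]$ by

$$F_i'(t)=(t/\delta_i)^{p-1}G_i'(\delta_i).$$

Then $F$ is admissible, $F_i'\le1$ and $F\ge G$. If $z\in\Omega_+$ and $F(z)\le F(b)=G(b)$, then $\|z\|_1\le B$ by (16), and so $\sum z_i/\delta_i\le M/\eta$ by (14).

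Apply Lemma 5 with $\gamma=\lambda/(40B)$. Since $M/\eta\le Cm\Lambda^4$ and $\gamma\ge\varepsilon/(C\Lambda)$, this takes at most $CR(m,\varepsilon)\Lambda^C$ calls. Let $u$ be the resulting point, and let $\bar z$ minimize $G$ on the updated $\Omega_+$.

By (13) and (16), $G(b)-G(\bar z)\le2\Delta$. The point $(1-\eta)\bar z+\eta b$ belongs to $\Omega_+$ and is at least $\delta$, so $F$ and $G$ agree there. Hence

$$G(u)\le F(u)\le G\big((1-\eta)\bar z+\eta b\big)+\lambda/40\le G(\bar z)+\lambda/20. \tag{17}$$

Let $\tilde u\in\Omega_-$ be obtained from $u$ by adding $\sigma$ to the coordinates in $S$. We draw three conclusions.

First, $G(\bar z)\le L$, so (15)–(17) give

$$\|\tilde u\|_1\le L+\lambda/20+\Delta/16+p'\lambda\le L+\Delta/2. \tag{18}$$

Second, $\langle\nabla G(\bar z),z-\bar z\rangle\ge0$ for $z\in\Omega_+$. If also $\|z\|_1\le B$, then $\|z\|_1-\|\bar z\|_1\le2\Delta$, and we obtain

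$$\sum_{i\in S}\frac{z_i}{\bar z_i+\sigma}\le|S|+\frac{2\Delta}\mu\le3K\Lambda m. \tag{19}$$

Third, put $t_i=\tilde u_i/(\bar z_i+\sigma)$ for $i\in S$. Then

$$\mu\sum_{i\in S}(t_i-1-\log t_i)=G(u)-G(\bar z)-\langle\nabla G(\bar z),u-\bar z\rangle\le\mu|S|/20.$$

All terms on the left are non-negative, and $t-1-\log t>1/10$ for $t<1/2$. So the known set $S'=\{i\in S\mid t_i<1/2\}$ has at most $|S|/2$ elements. The next round uses $S'$. After at most $J$ rounds the index set is empty, and the phase ends.

Let $b'$ be the average of the points $\tilde u$ from these rounds. By (18), the pair $(b',\Delta/2)$ satisfies (13). Every index belongs to $S\setminus S'$ in exactly one round, and for that round

$$b_i'\ge(\bar z_i+\sigma)/(2J).$$

If $z\in\Omega_+$ and $\|z\|_1\le\|b'\|_1+\Delta/2$, then $\|z\|_1\le L+\Delta\le B$. Thus (19) holds for $z$ in every round. Summing over the rounds gives $\sum z_i/b_i'\le6K\Lambda J^2m=M$. This restores (14) with the same $M$, and proves the theorem in case A.

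B) Suppose that $\varepsilon<m^{-2}$. We use the classical method of centers of gravity. Let $U$ be the least value of $\|\beta\|_1$ received so far, and put $X=\{z\in\Omega_+\mid\|z\|_1\le U\}$. Initially $\operatorname{vol}X\le1/m!$.

As long as (4) fails, $U-L>\varepsilon/m$. If $\bar z\in\Omega_+$ attains $L$, then $X$ contains the simplex $\{z\ge\bar z,\ \|z\|_1\le U\}$. Hence $\operatorname{vol}X\ge(\varepsilon/m)^m/m!$.

Let $w>0$ be the center of gravity of $X$. Make the call with $c=w^{1-p}$, and put $y=(\beta/w)^{p-1}$. If $y=\mathbf 1=(1,\dots,1)$, then (3) establishes (4). Otherwise every $z$ in the new set $X$ satisfies

$$\langle y-\mathbf 1,z-w\rangle=\langle y,z-\beta\rangle+(\|\beta\|_1-\|z\|_1)+\langle y-\mathbf 1,\beta-w\rangle\ge0,$$

because all three terms are non-negative. By Grünbaum's theorem [10], a half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. Thus $Cm\log(m/\varepsilon)$ calls suffice. The theorem is proved.

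Theorems 4 and 6, together with Lemma 2, prove part A of Theorem 1.

**6.** We turn to the lower bound. Let an integer $Q$ and positive numbers $a,\kappa$ satisfy

$$4\le Q\le m/2,\qquad aQ\ge4,\qquad\kappa\le\frac m{4Q},\qquad\kappa\le a\big((1+a)^{p-1}-1\big). \tag{20}$$

Let $r_1,\dots,r_m$ be independent and uniformly distributed on $\{1,\dots,m\}$. We take $f_i(x)=x_i$ on one of the two polyhedra $D_Q\subset D_{2Q}$, where

$$D_t=\Big\{x\in R^m_+\ \Big|\ \text{for some }s\in[0,t]:\ \ \sum_ix_i\ge m-\kappa s,\ \ x_j\ge a(s-r_j)\text{ for all }j\Big\}.$$

To reduce the sum one must increase $s$, and this forces up the unknown coordinates with small $r_j$. The next lemma shows that these coordinates are discovered slowly.

**Lemma 7.** *Fix a deterministic rule for choosing $T$ successive calls. With probability at least $1-T(e^8m^3)^Te^{-Q/8}$, it receives the same answers on $D_Q$ and on $D_{2Q}$.*

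*Proof.* Consider one call on $D_{2Q}$. After scaling the weights, write $c=w^{1-p}$ with $\sum w_j=m$. The answer $x$ is unique by strict convexity. Let $s$ be a parameter that goes with it.

The constraints on $(x,s)$ are linear, so there are Kuhn–Tucker multipliers. Let $\nu\ge0$ be the multiplier of the constraint on the sum, and $\lambda_j\ge0$ that of $x_j\ge a(s-r_j)$. With the objective divided by $p$, we have

$$(x_j/w_j)^{p-1}=\nu+\lambda_j,\qquad a\sum_j\lambda_j\le\kappa\nu. \tag{21}$$

The constraints $x_j\ge0$ have zero multipliers, since the derivative of the objective vanishes at $x_j=0$. The inequality in (21) is the optimality condition in $s$ when $s>0$. When $s=0$ it holds because all $\lambda_j$ vanish.

If $\nu=0$, then (21) gives $x=0$, which is infeasible. Thus $\nu>0$ and $\sum x_j=m-\kappa s$. Put $\tau=\nu^{1/(p-1)}$. By (20) and (21),

$$\tau w_j\le x_j\le(1+a)\tau w_j.$$

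Summing the left inequalities gives $\tau\le1$. Call the pair $(j,r_j)$ *active* if $\lambda_j>0$. For an active pair $x_j=a(s-r_j)$, and therefore

$$s-\tau w_j/a-w_j\le r_j\le s-\tau w_j/a. \tag{22}$$

Divide the rectangle $0\le s\le m$, $0\le\tau\le1$ into $m^3$ cells of size $1\times m^{-2}$. We have $w_j\le m$ and $a\ge1/m$. So, as $(s,\tau)$ ranges over one cell, (22) allows at most $w_j+3$ values of $r_j$. Consequently the weights alone determine $m^3$ lists, each of at most $4m$ pairs, such that one list contains all the active pairs.

Define the *record* of the first $k$ calls to be $(P_1,\dots,P_k)$, where $P_l$ is the set of pairs active for the first time in call $l$. Deleting constraints with zero multipliers does not change the minimizer. Hence answer $l$ is the minimizer obtained by keeping the constraint $x_j\ge a(s-r_j)$ only for the pairs in $P_1\cup\dots\cup P_l$. By induction, the record determines all answers and the next weights.

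Given the earlier record, there are at most $m^3(4m)^i/i!$ possible sets $P_l$ of size $i$. Write $|P|$ for the total number of pairs in a record $P$. Summing over all possible records of length $k$, we get

$$\sum_P(2/m)^{|P|}\le\Big(m^3\sum_{i\ge0}8^i/i!\Big)^k=(e^8m^3)^k. \tag{23}$$

Now fix a possible record $P$ whose last answer satisfies $\sum x_j\le m-\kappa Q$. At least $m/2$ of its coordinates satisfy $x_j\le2$. Feasibility forces $s\ge Q$, so each of these coordinates must have $r_j\ge Q-2/a\ge Q/2$. For one coordinate this event has probability at most $1-Q/(4m)$. In addition, the record prescribes $r_j$ for $|P|$ distinct indices. By independence, the probability that this record occurs is at most

$$m^{-|P|}\Big(1-\frac Q{4m}\Big)^{m/2-|P|}\le(2/m)^{|P|}e^{-Q/8}.$$

Sum this over $P$ and $k\le T$, using (23). Except with probability $T(e^8m^3)^Te^{-Q/8}$, every answer has $\sum x_j>m-\kappa Q$, that is, $s<Q$. Such answers belong to $D_Q$, and so they are also the answers on $D_Q$. The lemma is proved.

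*Proof of Theorem 1, part B.* First let $q<p$. Write $N=N_{p,q}$, and note that $N\le m$. Put

$$Q=\lfloor N/K\rfloor,\qquad a=\frac{(m/Q)^{1/q}}{500\,Q}.$$

At least one call is always necessary, since the scale of $D$ is unknown. We may therefore assume that $T\ge1$ and $Q\ge4$.

Let $v_j=a(2Q-r_j)_+$. By Markov's inequality, with probability at least $9/10$ there are at most $20Q$ indices with $r_j\le2Q$. In that event

$$\|v\|_q\le40aQ^{1+1/q}=0.08\,m^{1/q}. \tag{24}$$

We now choose $\kappa$ so that (20) holds, and so that under (24) the optimal values on $D_Q$ and $D_{2Q}$ differ by a factor greater than $1+\varepsilon$. We use the inequality $(1+a)^{p-1}-1\ge\varphi(a)/C$.

i) If $q=1$, take $\kappa=\varepsilon m/Q$. The definition of $N$ gives $\varphi(m/N^2)/N\ge\varepsilon$. Hence

$$a\varphi(a)\ge\frac m{CQ^2}\,\varphi(m/Q^2)\ge\frac{K\kappa}C,\qquad aQ\ge\frac K{500}.$$

So (20) holds for large $K$. The optimal value on $D_Q$ is at least $(1-\varepsilon)m$. Under (24) we can increase $v$ to a point of $D_{2Q}$ with sum $(1-2\varepsilon)m$. The ratio exceeds $1+\varepsilon$.

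ii) If $1<q<p$, take $\kappa=m/(4Q)$. Since $N^{1+\theta}=m^\theta$, we have

$$a\ge(K/500)(m/Q)^{1/p}.$$

For large $K$ this gives $a\ge1$ and (20). The optimal value on $D_Q$ is at least $0.75\,m^{1/q}$. The point $v+\frac12\mathbf 1$ belongs to $D_{2Q}$, and under (24) its norm is at most $0.58\,m^{1/q}$. The ratio exceeds $5/4\ge1+\varepsilon$.

Suppose that $T\le Q/(C\log m)$ with $C$ large. Then the exceptional probability in Lemma 7 is at most $1/10$. Run the randomized procedure on both polyhedra with the same random choices. With probability at least $4/5$, (24) holds and the two outputs coincide. One point cannot solve both problems, so the procedure succeeds on both with probability at most $1/5$. But success probability $2/3$ on each problem implies success on both with probability at least $1/3$. This contradiction proves the bound for $q<p$.

If $q>p$, construct $D_Q$ and $D_{2Q}$ for the exponents $p',q'$, and give the procedure the polyhedra $D_Q^\circ$ and $D_{2Q}^\circ$. By Lemma 2, its calls can be answered through calls on $D_Q$ and $D_{2Q}$, and the optimal values are replaced by their reciprocals. Since $N_{p,q}=N_{p',q'}$, the same argument applies. The theorem is proved.

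**7.** We close with two particular cases.

*Example 1.* Let $f_i(x)=\|A_ix-b_i\|_2$ and $p=2$. This includes Weber's problem with several facilities, least absolute deviations, and discrete Chebyshev approximation. A call is the weighted least squares problem solved in one step of Weiszfeld's or Lawson's algorithm. By Theorem 1, both $\sum f_i$ and $\max f_i$ can be minimized with relative error $\varepsilon$ in $C(m/\varepsilon)^{1/3}\log^C(m/\varepsilon)$ calls. The data $A_i,b_i$ never change, and a convex constraint may be included in the calls.

*Example 2.* Let the $f_i$ be arbitrary non-negative convex functions whose weighted sums of squares can be minimized. Then $\sum f_i^4$ can be minimized with $Cm^{1/5}\log(m/\varepsilon)$ calls, and the exponent $1/5$ is the best possible on this class. Here the transformation of the terms is the concave function $\sqrt t$.

*Remark.* Theorem 1 counts calls only. Between calls, our procedures compute exact minimizers, Steiner points or centers of gravity of explicitly known convex sets in $R^m$. We make no claim about the arithmetic cost of these operations. The lower bound concerns the whole class of convex problems accessed through (2), so it does not exclude faster methods which use additional structure.
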